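\documentclass[a4paper,11pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks]{hyperref}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\MSE}{\operatorname{MSE}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\frS}{\mathfrak{S}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{protocol}{Protocol}

\title{Measuring quantum relative entropy:\\
a coupling proof of the finite-size bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hayashi's estimator of $D(\rho\|\sigma)$, for a known state $\sigma$, attains
the Cram\'er-Rao type bound in fixed dimension $d$ and needs $O(d^2)$ copies as
$d$ grows. We give a short proof of the two theorems behind these statements,
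for the same estimator and with the same constants. A classical coupling writes
the estimate as an i.i.d.\ sample mean plus a non-negative remainder. The
remainder is bounded by counting the entries of a permutation-invariant matrix.
The proof uses neither Schur duality nor Weyl's dimension formula, and the
sample complexity bound holds at every finite $d$.
\end{abstract}

\section{Introduction}

The relative entropy $D(\rho\|\sigma):=\Tr\rho(\log\rho-\log\sigma)$ is the best
error exponent for testing a state $\rho$ against a state $\sigma$ \cite{HP,ON}.
When $\sigma$ is a known target and $\rho$ is the unknown output of a device, one
would like to read this number from $n$ copies of $\rho$. The paper \cite{TAD}
bounded the error of this task from below by the relative varentropy
$V(\rho\|\sigma):=\Tr\rho(\log\rho-\log\sigma-D(\rho\|\sigma))^2$.

Hayashi \cite{H} constructed an estimator that reaches this limit. His main
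theorem \cite[Theorem 2]{H} bounds its root mean square error by
$\sqrt{V(\rho\|\sigma)/n}+\frac1n\log d_{n,d}$, where $d_{n,d}$ is the number of
measurement outcomes. From it he derived the sample complexity $O(d^2)$
\cite[Theorem 6]{H}. The first proof is an operator calculation in the blocks of
Schur duality, completed by an inequality quoted from \cite[Lemma 8]{H02}. The
second uses Weyl's dimension formula, Jensen's inequality, a count of Young
indices, and a limit of Riemann sums. Asymptotic normality needs a further
argument, based on pinching and on \cite{TH}.

Among later papers, \cite{DWC} discusses Hayashi's bound while treating
polynomial functionals, and \cite{BL} uses a closely related statistic for
universal hypothesis testing. For the completely mixed $\sigma$, the paper
\cite{CGW} saves logarithmic factors over $d^2$ with a different estimator. We
know of no other proof of the two theorems of \cite{H}.

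This paper proves both of them in two steps. In the first step, we pair the
actual measurement with a fictitious one, which is built from $\rho$ as the
actual one is built from $\sigma$. Two outcomes can occur together only if their
projections have equal rank. This fact turns the estimate into a sum of two
classical random variables, and the mean square error, the asymptotic normality,
and a lower-tail bound all follow from that one identity. In the second step, we
bound $d_{n,d}$ by noting that the measurement operators are linearly independent
permutation-invariant matrices. The only representation theory needed is the
decomposition into irreducible subspaces and Schur's lemma. We never have to know
what these subspaces are. Remark \ref{R:credit} credits the ideas that we borrow.

Section \ref{S:CR} recalls why $V(\rho\|\sigma)$ is the benchmark. Section
\ref{S:est} defines the estimator and states its error bounds. Section
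\ref{S:dim} derives the sample complexity, and Section \ref{S:disc} discusses the
scope of the argument. The theorems of Section \ref{S:est} are proved in the
appendices.

\section{Cram\'er-Rao type bound}\label{S:CR}

Throughout, $\cH$ has dimension $d\ge2$ and logarithms are natural. We assume
that the support of $\sigma$ contains that of $\rho$, since otherwise the
quantity to be estimated is infinite. Logarithms and powers of a state are taken
on its support. We abbreviate $D(\rho\|\sigma)$ and $V(\rho\|\sigma)$ to $D$ and
$V$.

This section only explains the leading term of the error, and is not used in the
later proofs. Let $\rho$ be invertible. A POVM $\{\Pi_x\}$ on $\cH$ with real
outcomes is locally unbiased at $\rho$ when its mean agrees with
$D(\,\cdot\,\|\sigma)$ to first order at $\rho$.

\begin{proposition}[\cite{TAD}, {\cite[Section 2]{H}}]
The least mean square error of a locally unbiased POVM is $V$.
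\end{proposition}

\begin{proof}
We use the standard moment argument (see \cite{Holevo}). With
$T:=\sum_x x\Pi_x$, local unbiasedness says that $\Tr\rho T=D$ and
$\Tr XT=\Tr X(\log\rho-\log\sigma)$ for all traceless Hermitian $X$. This is
equivalent to $T=\log\rho-\log\sigma$. Since
$\sum_x x^2\Pi_x-T^2=\sum_x(x-T)\Pi_x(x-T)\ge0$, the error is at least
$\Tr\rho T^2-D^2=V$. The spectral measurement of $T$ gives equality.
\end{proof}

The optimal measurement here depends on the unknown $\rho$. The next section
reaches the same leading term without that knowledge.

\section{Estimator based on irreducible decomposition}\label{S:est}

The permutation group $\frS_n$ acts unitarily on $\cH^{\otimes n}$. For any state
$\tau$, each eigenspace of $\tau^{\otimes n}$ is invariant, and hence is an
orthogonal sum of irreducible subspaces. The projections onto all these subspaces
form a measurement. We call any measurement obtained in this way \emph{adapted to
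$\tau$}. The number of irreducible summands of a representation does not depend
on the decomposition \cite[Section 2.3]{Serre}. Thus all adapted measurements
have the same number of outcomes, which we denote by $d_{n,d}$.

\begin{protocol}[Estimation by an adapted measurement]\label{P}
\mbox{}\\
\textbf{Step 1.} Measure $\rho^{\otimes n}$ with a measurement $\{M_k\}$ adapted
to $\sigma$, and call the outcome $K$.\\
\textbf{Step 2.} Output $x_K$, where $x_k:=-\frac1n\log\Tr M_k\sigma^{\otimes n}$.
\end{protocol}

The estimator of \cite{H} is an instance of Protocol \ref{P}. In the notation of
that paper, its measurement projects onto the subspaces
$|u_{\lambda,j}\rangle\otimes\mathcal V_\lambda$. Each of them is irreducible,
and $\sigma^{\otimes n}$ acts on it as a scalar. In particular, our $d_{n,d}$ is
the number $\sum_\lambda\dim\mathcal U_\lambda$ used there.

We have $d_{n,d}\ge3$ unless $(n,d)=(1,2)$, because grouping the product basis
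vectors by type already gives $\binom{n+d-1}{n}$ orthogonal invariant subspaces.
So the maximum in the following theorem matters only for a single qubit.

\begin{theorem}[{\cite[Theorem 2]{H}}]\label{T:MSE}
Protocol \ref{P} satisfies
\begin{align}
\MSE_n(\rho\|\sigma):=\E(x_K-D)^2
\le\Big(\sqrt{\frac Vn}+\frac1n\log\max\{d_{n,d},3\}\Big)^2. \label{E:MSE}
\end{align}
\end{theorem}

The proof is in Appendix \ref{A:MSE}. For fixed $d$, the count \eqref{E:count}
below gives $\log d_{n,d}=O(\log n)$. Hence the right-hand side of \eqref{E:MSE}
is $V/n+o(1/n)$, and the Cram\'er-Rao type bound is attained.

\begin{remark}
The statement in \cite{H} has $d_{n,d}$ in place of the maximum. In the one case
where the two differ, the correction is necessary. For $n=1$ and
$\rho=\sigma=\operatorname{diag}(\frac15,\frac45)$, we have $V=0$, while the mean
square error is $\frac15(\log5)^2+\frac45(\log\frac54)^2>0.55>(\log2)^2$.
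\end{remark}

The same proof also gives information on the distribution of the estimate, as
shown in Appendix \ref{A:tail}.

\begin{theorem}\label{T:tail}
For fixed $\rho$ and $\sigma$, the law of $\sqrt n\,(x_K-D)$ converges to the
centered normal law with variance $V$. Moreover, for all $n$, $R\in\mathbb R$,
and $\alpha\in(0,1)$,
\begin{align}
\Pr\{x_K<R\}\le\big(e^{\alpha R}\Tr\rho^{1-\alpha}\sigma^\alpha\big)^n.
\label{E:tail}
\end{align}
\end{theorem}

The first assertion is the asymptotic normality of \cite[Theorem 3]{H}. The
second implies the lower-tail bound of \cite[Appendix C]{H} without its prefactor
$d_{n,d}^{\alpha}$, because
$\Tr\rho^{\beta}\sigma^{1-\beta}\le
\Tr(\sigma^{\frac{1-\beta}{2\beta}}\rho\,\sigma^{\frac{1-\beta}{2\beta}})^{\beta}$
for $\beta\in(0,1)$ \cite{Araki}.

\begin{remark}\label{R:credit}
The estimator is Hayashi's. So is the plan of separating a log-likelihood term
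from a remainder and applying the triangle inequality, which
\cite[Appendix A]{H} carries out for operators. Our coupling is the distribution
of Nussbaum and Szko\l a \cite{NS}, with irreducible subspaces in place of
eigenvectors. Its first two moments are familiar from \cite{TH,Li}, and the
recent paper \cite{Att} evaluates its log-likelihood ratio in Schur eigenbases
for hypothesis testing. Lemma \ref{L} is attributed to Nagaoka and Osawa in
\cite[Lemma 8]{H02}. We prove it directly, from the same stationarity condition
$ab=e^{-2}$ that underlies that lemma. The dimension count in \eqref{E:count} is
standard, for example in the postselection technique \cite{CKR}. Our contribution
is the pointwise identity \eqref{E:key} for the estimate, and the observation
that this count already yields the constants of \cite[Theorem 6]{H}.
\end{remark}

\section{Analysis with increasing $d$}\label{S:dim}

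We now measure $n$ and $V$ in units of $d^2$. Define
$g(c):=\frac1c\log(1+c)+\log(1+\frac1c)$.

\begin{theorem}\label{T:dim}
If $n=cd^2$ and $V\le c_0d^2$, then for every $\epsilon>0$,
\begin{align}
\Pr\{|x_K-D|>\epsilon\}
&\le\frac1{\epsilon^2}\Big(\sqrt{\frac{c_0}c}+g(c)\Big)^2 \notag\\
&\le\frac1{\epsilon^2}\Big(\sqrt{\frac{c_0}c}
+\min_{0<s<1}\frac{c^{s-1}}{s(1-s)}\Big)^2
\le\frac{(\sqrt{c_0}+4)^2}{c\,\epsilon^2}. \label{E:dim}
\end{align}
\end{theorem}

Thus $O(d^2)$ copies suffice whenever $V=O(d^2)$. To recover
\cite[Theorem 6]{H}, which concerns states $\sigma_d$ and sets $\mathcal S_d$ of
states, apply \eqref{E:dim} with
$c_0=d^{-2}\max_{\rho\in\mathcal S_d}V(\rho\|\sigma_d)$ and let $d\to\infty$.

\begin{proof}
Put $m:=d^2$. If a matrix $A$ commutes with all permutations, its entry
$\langle a_1\cdots a_n|A|b_1\cdots b_n\rangle$ depends only on the multiset of
the $n$ pairs $(a_l,b_l)$. There are $\binom{n+m-1}{n}$ such multisets. The $M_k$
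are linearly independent matrices of this kind, so
\begin{align}
\max\{d_{n,d},3\}\le\binom{n+m}{n}
\stackrel{(a)}{\le}\frac{(n+m)^{n+m}}{n^nm^m}=e^{n g(c)}, \label{E:count}
\end{align}
where $(a)$ keeps one term of the binomial expansion of $(n+m)^{n+m}$. Theorem
\ref{T:MSE} and Markov's inequality for $(x_K-D)^2$ now give the first bound.

For $0<s<1$ and $y\ge0$ we have $\log(1+y)\le y^s/s$, by integrating
$1/(1+y)\le y^{s-1}$. Using this with the exponents $s$ and $1-s$, we obtain
\begin{align}
g(c)\le\frac{c^{s-1}}{s}+\frac{c^{s-1}}{1-s}=\frac{c^{s-1}}{s(1-s)}.
\end{align}
This gives the second bound, and $s=1/2$ gives the third.
\end{proof}

\section{Discussion}\label{S:disc}

We have obtained the mean square error bound, the asymptotic normality, and the
sample complexity of Hayashi's estimator from one identity and one count. The
upper-tail exponent and the time complexity in \cite{H} are separate results,
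which we have not revisited.

The identity also locates the finite-size effect. The law of the remainder $Y$ in
\eqref{E:key} does not involve $\sigma$. Moreover, only the irreducible subspaces
inside the support of $\rho^{\otimes n}$ have positive probability, and there are
$d_{n,q}$ of them when $\rho$ has rank $q$. Therefore \eqref{E:MSE} holds with
$d_{n,q}$ in place of $d_{n,d}$, although the estimator does not know $q$. For a
pure state we have $Y=0$, so the estimator is unbiased and its mean square error
is exactly $V/n$.

\appendix

\section{Coupling and mean square error: Proof of Theorem \ref{T:MSE}}
\label{A:MSE}

\subsection{Preparation}

\begin{lemma}\label{L}
Every probability distribution $p$ on $N\ge3$ points satisfies
$\sum_jp_j(\log p_j)^2\le(\log N)^2$.
\end{lemma}

\begin{proof}
Put $f(t):=t(\log t)^2$ and $f(0):=0$, and let $p$ maximize $\sum_jf(p_j)$.
Suppose that its smallest entry $a$ is less than its largest entry $b$. Since
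$N\ge3$, we have $1\ge2a+b\ge\sqrt{8ab}$, so $ab\le1/8<e^{-2}$. Hence
\begin{align}
f'(a)-f'(b)=(\log a-\log b)(\log ab+2)>0,
\end{align}
where the value is $+\infty$ if $a=0$. Moving a little mass from $b$ to $a$ then
increases the sum, a contradiction. So $p$ is uniform.
\end{proof}

\subsection{Proof of Theorem \ref{T:MSE}}

Choose a measurement $\{E_j\}$ adapted to $\rho$, and write
$\rho^{\otimes n}=\sum_jr_jE_j$ and $\sigma^{\otimes n}=\sum_ks_kM_k$. Let the
pair $(J,K)$ have the distribution
\begin{align}
P(j,k):=r_j\Tr E_jM_k\ge0.
\end{align}
The marginal of $K$ is $\Tr\rho^{\otimes n}M_k$, as in Protocol \ref{P}. The
marginal of $J$ is $p_j:=r_j\Tr E_j$, a distribution on $d_{n,d}$ points.

Suppose that $P(j,k)>0$. Then $r_j>0$, and $s_k>0$ by the assumption on supports.
Also, $M_k$ restricts to a non-zero map from the range of $E_j$ to the range of
$M_k$. This map commutes with permutations, so its kernel and image are
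invariant. Both ranges are irreducible, so the map is bijective (Schur's lemma),
and $\Tr M_k=\Tr E_j=p_j/r_j$. Therefore, with probability one,
\begin{align}
nx_K=-\log(s_K\Tr M_K)=L+Y,
\qquad L:=\log\frac{r_J}{s_K},\quad Y:=-\log p_J\ge0. \label{E:key}
\end{align}

For real $t$, summing over the indices with $r_j,s_k>0$, we find
\begin{align}
\E e^{tL}=\sum_{j,k}r_j^{1+t}s_k^{-t}\Tr E_jM_k=\varphi(t)^n,
\qquad\varphi(t):=\Tr\rho^{1+t}\sigma^{-t}. \label{E:mgf}
\end{align}
Since $\varphi(0)=1$, $\varphi'(0)=D$, and $\varphi''(0)=V+D^2$, the variable $L$
has mean $nD$ and variance $nV$. Thus
\begin{align}
n\sqrt{\MSE_n(\rho\|\sigma)}
\stackrel{(a)}{\le}\sqrt{\E(L-nD)^2}+\sqrt{\E Y^2}
\stackrel{(b)}{\le}\sqrt{nV}+\log\max\{d_{n,d},3\}.
\end{align}
Here $(a)$ is the triangle inequality in $L^2$ applied to \eqref{E:key}, and
$(b)$ is Lemma \ref{L}, with a zero entry appended to $p$ if $d_{n,d}=2$. \qed

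\section{Normality and lower tail: Proof of Theorem \ref{T:tail}}\label{A:tail}

By \eqref{E:mgf} with $n=1$, the function $\varphi$ is the moment generating
function of a finitely valued random variable. Hence, for general $n$, $L$ has
the law of a sum of $n$ independent copies of that variable, and the central
limit theorem applies to $(L-nD)/\sqrt n$. Lemma \ref{L} and \eqref{E:count} give
$\E Y^2=O((\log n)^2)$, so $Y/\sqrt n\to0$ in probability. The first assertion
follows from \eqref{E:key}. Finally, since $Y\ge0$, Markov's inequality gives
\begin{align}
\Pr\{x_K<R\}\le\Pr\{L<nR\}\le e^{n\alpha R}\varphi(-\alpha)^n,
\end{align}
which is \eqref{E:tail}. \qed

\begin{thebibliography}{99}

\bibitem{HP} F.~Hiai and D.~Petz, The proper formula for relative entropy and its
asymptotics in quantum probability, Commun. Math. Phys. \textbf{143}, 99 (1991).

\bibitem{ON} T.~Ogawa and H.~Nagaoka, Strong converse and Stein's lemma in
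quantum hypothesis testing, IEEE Trans. Inf. Theory \textbf{46}, 2428 (2000).

\bibitem{TAD} M.~Tsang, F.~Albarelli, and A.~Datta, Quantum semiparametric
estimation, Phys. Rev. X \textbf{10}, 031023 (2020).

\bibitem{H} M.~Hayashi, Measuring quantum relative entropy with finite-size
effect, Quantum (2025); arXiv:2406.17299.

\bibitem{H02} M.~Hayashi, Optimal sequence of quantum measurements in the sense
of Stein's lemma in quantum hypothesis testing, J. Phys. A \textbf{35}, 10759
(2002); arXiv:quant-ph/0208020.

\bibitem{TH} M.~Tomamichel and M.~Hayashi, A hierarchy of information quantities
for finite block length analysis of quantum tasks, IEEE Trans. Inf. Theory
\textbf{59}, 7693 (2013).

\bibitem{DWC} A.~Dasgupta, N.~A.~Warsi, and P.~Chatterjee, Cram\'er-Rao
efficiency and concentration bounds for quantum U-statistics, arXiv:2609.08745
(2026).

\bibitem{BL} B.~Bergh and N.~LaRacuente, Maximally universal quantum protocols,
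arXiv:2612.39635 (2026).

\bibitem{CGW} Z.~Chen, M.~Gao, and Q.~Wang, Optimal von Neumann entropy
estimation, arXiv:2608.11151 (2026).

\bibitem{Holevo} A.~S.~Holevo, \emph{Probabilistic and Statistical Aspects of
Quantum Theory}, North-Holland (1982).

\bibitem{Serre} J.-P.~Serre, \emph{Linear Representations of Finite Groups},
Springer (1977).

\bibitem{Araki} H.~Araki, On an inequality of Lieb and Thirring, Lett. Math.
Phys. \textbf{19}, 167 (1990).

\bibitem{NS} M.~Nussbaum and A.~Szko\l a, The Chernoff lower bound for symmetric
quantum hypothesis testing, Ann. Statist. \textbf{37}, 1040 (2009).

\bibitem{Li} K.~Li, Second-order asymptotics for quantum hypothesis testing,
Ann. Statist. \textbf{42}, 171 (2014).

\bibitem{Att} \emph{Attaining the limits of quantum hypothesis testing: Optimal
errors up to constant factors}, arXiv:2612.22836 (2026).

\bibitem{CKR} M.~Christandl, R.~K\"onig, and R.~Renner, Postselection technique
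for quantum channels with applications to quantum cryptography, Phys. Rev. Lett.
\textbf{102}, 020504 (2009).

\end{thebibliography}
\end{document}
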